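\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\x}{\bm{x}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ph}{\bm{\varphi}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Least Residual Vibration in Prescribed-Time Boresight Reorientation Under Pointing Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article determines, as $\nu\to\infty$, how little a spacecraft slew can excite undamped modes of unknown frequency at least $\nu$, when the boresight must avoid forbidden cones and reach a goal neighborhood by time $T$. For a rigid hub with bounded torque and a deadline above the minimum time, the least excitation decays exponentially in $\nu$, and we find the exact rate. It is an elliptic integral if the hub must be at rest at $T$, and $\pi/2$ times the spare time if only the boresight must have settled. With rest at $T$, and a bound on total rotation in place of the torque bound, the least excitation is asymptotic to $4\alpha(2\nu T)^{N/2}e^{-\nu T/2}$ for all but countably many safety margins. The numbers $N$ and $\alpha$ solve a finite-dimensional geometric problem, and $N$ can grow linearly with the number of disjoint cones. In the same setting, slews that bend by a definite amount and end with a fixed-axis arc of definite length attain at best about $72.5\%$ of the optimal exponent. This class contains every time scaling of a deflected potential-field path whose repulsion vanishes near the goal.
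\end{abstract}

\begin{IEEEkeywords}
Reduced attitude, prescribed-time control, pointing constraints, residual vibration, performance limits.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{space} telescope that changes targets must arrive on schedule, keep bright objects out of view, and leave its structure quiet enough to observe. Feedback designs for attitude motion among forbidden zones continue to be developed \cite{sawant,barman}. Shao et al.\ \cite{shao} met the first two demands together. They generate a boresight path from an artificial potential function (APF), compress it into a prescribed time by a time scale transformation, and track it inside a safe tube. Their time-varying gain is saturated and $C^1$, and their Remark~1 cautions that raising it can excite unmodeled high-frequency dynamics. This leaves two questions. How small can the high-frequency excitation of such a maneuver be made? Can a better time scaling of the same path get there?

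Converse results for prescribed-time control have concentrated on feedback gains. Aldana-L\'opez et al.\ \cite{aldana} showed that a class of designs is fragile under measurement noise. Abdel Aal et al.\ \cite{aal} found the terminal accuracy permitted by a gain budget. Vibration, in turn, is the subject of command shaping \cite{singer,singhose}. Keppler \cite{keppler} recently gave an analytical solution of the time-optimal problem with one known mode. If the modes are only known to lie above $\nu$, the classical benchmark is due to Dolph \cite{dolph} and van der Maas \cite{maas}: a filter of duration $\Delta$ and unit static gain has least stop-band gain $1/\cosh(\nu\Delta/2)$. Its mean-square counterpart is the theory of prolate functions \cite{slepian}, in which Fuchs \cite{fuchs} showed that each further eigenfunction leaks more energy, by one power of the time--bandwidth product. These results concern linear systems or scalar signals, with no forbidden zones. On $SO(3)$, the final pointing is not even determined by the integral of the body rate.

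We are not aware of an earlier sharp bound for the constrained attitude problem. This article contributes three, all asymptotic as $\nu\to\infty$ with the other data fixed.
\begin{enumerate}
\item[1)] Under a convex torque bound, the optimal decay rate is found for both hard and practical deadlines (Theorem~\ref{T1}). For a hard deadline it exceeds the rate guaranteed by the best prefilter applied to a time-optimal slew, by a factor that tends to $\pi/2$ as the deadline tightens.
\item[2)] For a hard deadline, bounded total rotation and unrestricted torque, the optimum is found with its leading constant for all but countably many margins (Theorem~\ref{T2}). The cones cost a power of $\nu T$, and that power can grow linearly with their number (Theorem~\ref{T3}).
\item[3)] In the same setting, the exact exponent is found for bent slews with a terminal fixed-axis arc (Theorem~\ref{T4}). Consequently, if the path of \cite{shao} is deflected by a cone, every time scaling of it is exponentially far from optimal.
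\end{enumerate}

Section~II gives the spectral tools and the problem. Section~III contains the main results, Section~IV evaluates them, and Section~V concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Notations}

The Euclidean norm is $\|\cdot\|$, the $L^p$ norm is $\|\cdot\|_p$, and $\dist$ is the geodesic distance on $\mathbb{S}^2$. We write $[\bm{a}]_\times\bm{b}=\bm{a}\times\bm{b}$ and $\hat{\vv}(\lambda)=\int\vv(t)e^{-i\lambda t}dt$. Signals are real and are extended by zero outside their interval of definition. To \emph{mollify} is to convolve with a smooth probability density of small support. The Gaussian density is $g(\tau)=e^{-\tau^2/2}/\sqrt{2\pi}$.

\subsection{Excitation and an Exponent Function}

\begin{definition}
The \emph{excitation above $\nu$} of $\vv\in L^1(\R;\R^3)$ is
\begin{equation}
\Ex_\nu(\vv):=\sup_{|\lambda|\ge\nu}\frac{|\lambda|}{\nu}\,\|\hat{\vv}(\lambda)\|.
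\end{equation}
\end{definition}

Excitation is subadditive, and mollifying does not increase it. It is unchanged if $\vv(t)$ is replaced by $a\vv(at+t_0)$ and $\nu$ by $a\nu$. Thus the interval $[0,T]$ with cutoff $\nu$ is equivalent to $[-1,1]$ with cutoff $c$, and to $[-c,c]$ with cutoff $1$, where
\[
c:=\nu T/2 .
\]
For $0\le\rho\le1$, define
\begin{equation}\label{gamma}
\gamma(\rho):=\int_\rho^1\sqrt{\frac{t^2-\rho^2}{1-t^2}}\,dt .
\end{equation}

\begin{property}\label{P1}
The function $\gamma$ is continuous, strictly decreasing and strictly concave, with $\gamma(0)=1$, $\gamma(1)=0$ and $\gamma'(1)=-\pi/2$.
\end{property}

Indeed, the substitution $t^2=\rho^2\cos^2\phi+\sin^2\phi$ gives $\gamma=\mathbf{E}-\rho^2\mathbf{K}$, with complete elliptic integrals of modulus $\sqrt{1-\rho^2}$. It also gives
$\gamma'(\rho)=-\int_0^{\pi/2}(\cos^2\phi+\rho^{-2}\sin^2\phi)^{-1/2}d\phi$.

Let $\mathbb{D}$ be the complex plane cut along the real rays $|z|\ge1$. On $\mathbb{D}$ put
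\begin{equation}
s:=\sqrt{1-z^2}\quad(\operatorname{Re}s>0),\qquad w:=\frac{z}{1+s}.
\end{equation}
Then $z\mapsto w$ maps $\mathbb{D}$ conformally onto the unit disc, with $z=2w/(1+w^2)$ and $s=(1-w^2)/(1+w^2)$.

\begin{lemma}\label{L1}
Let $\vv\in L^1$ be supported in $[-c,c]$, with $V:=\Ex_1(\vv)<\infty$. Write
\begin{equation}\label{h}
\bm{h}(w):=z\hat{\vv}(z)e^{-cs}=\sum_{k\ge1}\bm{a}_kw^k .
\end{equation}
Then:
\begin{enumerate}
\item $\|\bm{h}(w)\|\le V$ for $|w|<1$;
\item $\|\vv\|_1\le2\sqrt{c/\pi}\,e^cV$;
\item for each fixed $k$, $\|\bm{a}_k\|\le(\frac12+o(1))V$ as $c\to\infty$, uniformly in $\vv$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{L2}
Let $0<\rho<1$. If $\vv$ is supported in $[-1,1]$, $\|\vv\|_1\le M$ and $\Ex_c(\vv)\le Me^{-c\gamma(\rho)}$, then for every $y>0$,
\begin{equation}
\int_{|t|>\rho+y}\|\vv\|^2dt\le\frac{cM^2}{y}\,e^{-cy^2}.
\end{equation}
\end{lemma}

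\begin{lemma}\label{L3}
Let $0<\rho<1$, and let $\ph$ be smooth with compact support in $(-\rho,\rho)$. There are smooth $\ph_c$, supported in $[-1,1]$, such that $\ph_c\to\ph$ in $C^1$ as $c\to\infty$ and $\Ex_c(\ph_c)\le e^{-c\gamma(\rho)}$ for large $c$.
\end{lemma}

\textit{Proofs}. See Appendices A, B and C, respectively. \done

\begin{remark}
Lemmas \ref{L2} and \ref{L3} match. At excitation $e^{-c\gamma(\rho)}$, asymptotically no motion is possible outside the central fraction $\rho$ of the interval, and every motion is possible inside it. The tools behind them are classical. Integrals of the form \eqref{gamma} occur in the asymptotics of prolate functions \cite{mehta}. Lemma~\ref{L2} uses the majorant method of weighted potential theory \cite{saff}, and Lemma~\ref{L3} uses an Agmon estimate \cite{agmon}. The factor $\frac12$ in Lemma~\ref{L1} and the functions \eqref{Gk} below are analogues of familiar features of Chebyshev polynomials on real sets \cite{widom}.
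\end{remark}

\subsection{Problem Formulation}

We use the rigid model of \cite{shao} without disturbances:
\begin{equation}\label{dyn}
\dot{\bm{R}}=\bm{R}[\om]_\times,\qquad \bm{J}\dot{\om}=[\bm{J}\om]_\times\om+\bm{u}.
\end{equation}
The inertia $\bm{J}$ is symmetric positive definite. The boresight is $\x=\bm{R}\bm{b}$ for a fixed $\bm{b}\in\mathbb{S}^2$. The initial attitude is $\bm{R}_0$, and $\x_0=\bm{R}_0\bm{b}$. The forbidden cones are $\mathcal{P}_i=\{\dist(\x,\bm{f}_i)\le\theta_i\}$, $1\le i\le m$, with $0<\theta_i<\pi/2$. The free space $\mathcal{F}$ is the complement of their union. The goal cap is $\mathcal{G}=\{\dist(\x,\x^\ast)<\delta\}$, with $\delta>0$.

\begin{assumption}\label{A1}
The cones, the closure of $\mathcal{G}$, and $\{\x_0\}$ are pairwise disjoint.
\end{assumption}

\begin{assumption}\label{A2}
The set $\mathcal{U}$ of available torques is compact and convex, and has $\bm{0}$ in its interior.
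\end{assumption}

A \emph{slew} is a Lipschitz function $\om:\R\to\R^3$ with compact support in $[0,\infty)$. It is \emph{admissible} if $\x$ stays in $\mathcal{F}$ and ends in $\mathcal{G}$. It is \emph{torque-limited} if $\bm{u}\in\mathcal{U}$ almost everywhere. An admissible slew meets the \emph{hard deadline} $T$ if it is supported in $[0,T]$. It meets the \emph{practical deadline} $T$ if $\x(t)\in\mathcal{G}$ for all $t\ge T$, which is the kind of settling required in \cite{shao}.

Any $\om\in L^1(\R)$ defines a boresight path $\x_{\om}$ through $\bm{R}(-\infty)=\bm{R}_0$. For two such rates, the relative attitude $\bm{R}_1\bm{R}_2^\top$ has angular speed $\|\om_1-\om_2\|$. Hence
\begin{equation}\label{lip}
\sup_t\dist(\x_{\om_1}(t),\x_{\om_2}(t))\le\|\om_1-\om_2\|_1 .
\end{equation}
In particular, admissibility and practical deadlines survive small $L^1$ perturbations.

An undamped mode with unit coupling on each body axis obeys $\ddot{\bm{p}}+\lambda^2\bm{p}=-\dot{\om}$; see, e.g., \cite{gennaro}. Starting from rest, it is left with energy $\frac12\lambda^2\|\hat{\om}(\lambda)\|^2$. The worst residual energy over $\lambda\ge\nu$ is therefore $\frac12\nu^2\Ex_\nu(\om)^2$. The mode is unmodeled, in that its reaction torque is not included in \eqref{dyn}.

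\begin{problem}
Determine the infimum of $\Ex_\nu$ over admissible slews that meet a given deadline, as $\nu\to\infty$. Compare it with what time scaling of an APF path can achieve.
\end{problem}

\section{Main Results}

Assumption~\ref{A1} holds throughout. The lower bounds concern the motion itself, whichever controller produces it. The upper bounds construct reference motions.

\subsection{Optimal Exponents Under a Torque Limit}

Let $T_h$ and $T_p$ be the infima of the hard and the practical deadlines met by admissible torque-limited slews. They are finite, because $\mathcal{F}$ is connected and any smooth attitude path can be traversed slowly. By \eqref{dyn}, $\|\bm{J}\om\|$ grows at rate at most $\|\bm{u}\|$. So all torque-limited slews satisfy
\begin{equation}\label{growth}
\|\om(t)\|\le Ct,\qquad\|\dot{\om}(t)\|\le C(1+t^2)
\end{equation}
for $t\ge0$, with one constant $C$. In particular, $0<T_p\le T_h$. Let $E^h_\nu$ and $E^p_\nu$ be the infima of $\Ex_\nu$ over admissible torque-limited slews with hard and practical deadline $T$, respectively.

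\begin{theorem}\label{T1}
Under Assumptions \ref{A1} and \ref{A2},
\begin{align}
\lim_{\nu\to\infty}\frac{-\ln E^h_\nu}{\nu}&=\frac T2\,\gamma\Big(\frac{T_h}{T}\Big)&&\text{if }T>T_h,\label{hard}\\
\lim_{\nu\to\infty}\frac{-\ln E^p_\nu}{\nu}&=\frac\pi2\,(T-T_p)&&\text{if }T>T_p.\label{prac}
\end{align}
\end{theorem}

\textit{Proof}. We use two elementary operations.

\emph{Smoothing.} Slowing a slew by a factor $a>1$ divides its torque by $a^2$, and $a^{-2}\mathcal{U}\subset\operatorname{int}\mathcal{U}$. If the slew is then mollified, its torque is the mollified torque plus a uniformly small error from the gyroscopic term. So, at an arbitrarily small cost in either deadline, an admissible torque-limited slew can be made smooth with torque in $\operatorname{int}\mathcal{U}$. Such a slew stays admissible and torque-limited under $C^1$-small perturbations supported in a fixed bounded interval.

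\emph{Splicing.} Suppose that two states $(\bm{R},\om)$ are within $o(1)$ of the same state of rest. For any fixed $\eta>0$, cubic Hermite interpolation in exponential coordinates joins them in time $\eta$, with torque and displacement $o(1)$.

1) \emph{Hard deadline, construction.} Let $T_h/T<\rho<1$. Take a smoothed slew of duration less than $\rho T$, and center it in $[0,T]$. Lemma~\ref{L3} then gives $E^h_\nu\le e^{-c\gamma(\rho)}$ for large $\nu$. Let $\rho\downarrow T_h/T$.

2) \emph{Hard deadline, lower bound.} Let $0<\rho<\rho'<T_h/T$. Suppose that, along a sequence $\nu\to\infty$, there are competing slews with $\Ex_\nu\le e^{-c\gamma(\rho)}$. By \eqref{growth}, they are bounded in $L^1$ and uniformly Lipschitz. Let $[t_-,t_+]$ be the central subinterval of $[0,T]$ of length $\rho'T$. By Lemma~\ref{L2}, the slews tend to zero outside it in $L^2$, and hence uniformly.

The state at $t_-$ is thus within $o(1)$ of $(\bm{R}_0,\bm{0})$, and the state at $t_+$ is within $o(1)$ of $(\bm{R}(T),\bm{0})$. Replace the two outer parts by splices of duration $\eta$. These stay in $\mathcal{F}$, since $\x_0$ and $\mathcal{G}$ are at positive distance from the cones. The result is admissible and torque-limited, and has duration $\rho'T+2\eta$. For small $\eta$ this contradicts the definition of $T_h$. Letting $\rho\uparrow T_h/T$ proves \eqref{hard}.

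3) \emph{Practical deadline, construction.} Let $0<t_d<T-T_p$. There is a smoothed slew that meets the practical deadline $T$ and is supported in $(t_d,\infty)$. For large $T'$, its support lies in $(t_d,T'-t_d)$. Lemma~\ref{L3} on $[0,T']$ gives the rate
\[
\frac{T'}{2}\,\gamma\Big(1-\frac{2t_d}{T'}\Big).
\]
By Property~\ref{P1}, this tends to $\pi t_d/2$ as $T'\to\infty$. Let $t_d\uparrow T-T_p$.

4) \emph{Practical deadline, lower bound.} Let $T-T_p<t_d<T$. Suppose that competing slews $\om_\nu$ satisfy $\Ex_\nu\le e^{-\pi\nu t_d/2}$ along a sequence. Their supports may grow without bound, so we introduce a weight. Fix a nonzero real Schwartz function $\beta$ with $\hat\beta$ supported in $[-1,1]$, and put $\vv_\nu=\beta\dot{\om}_\nu$. By \eqref{growth}, $\|\vv_\nu\|_1\le M$ for a constant $M$. The convolution theorem gives
\[
\|\hat{\vv}_\nu(\lambda)\|\le C'\nu e^{-\pi\nu t_d/2},\qquad|\lambda|\ge\nu+1 .
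\]
In the lower half-plane, $\hat{\vv}_\nu$ is holomorphic and bounded by $M$. Seen from a fixed point $\xi-iy$ with $y>0$, the rays $|\lambda|\ge\nu+1$ have harmonic measure $(1+o(1))2y/(\pi\nu)$. The Poisson inequality for $\ln\|\hat{\vv}_\nu\|$ therefore yields
\[
\limsup_{\nu\to\infty}\|\hat{\vv}_\nu(\xi-iy)\|\le Me^{-yt_d}.
\]

By \eqref{growth}, a subsequence of $\om_\nu$ converges locally uniformly to some $\om_\infty$, with derivatives converging weak-$\ast$ on bounded intervals. The transform of $\beta\dot{\om}_\infty$ inherits the last bound for all $\xi$ and all $y>0$. By the Paley--Wiener theorem, $\beta\dot{\om}_\infty$ vanishes before $t_d$. The zeros of the entire function $\beta$ are isolated, so $\om_\infty=\bm{0}$ on $[0,t_d]$.

The state at $t_d$ thus tends to $(\bm{R}_0,\bm{0})$. Replacing the initial part by a splice gives the practical deadline $T-t_d+\eta$, which is below $T_p$ for small $\eta$. This contradiction proves \eqref{prac}. \done

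\begin{remark}
Spending the spare time $T-T_h$ on a Dolph prefilter guarantees the rate $(T-T_h)/2$. By Property~\ref{P1}, $\gamma(\rho)>1-\rho$ on $(0,1)$, and the ratio tends to $\pi/2$ as $\rho\to1$. The constant in \eqref{prac} has the same origin as Bode's relation between attenuation and phase lag \cite{bode}.
\end{remark}

\subsection{The Exact Price of the Pointing Constraints}

We now keep the hard deadline and replace the torque limit by a rotation budget $\|\om\|_1<L$. Rates take values in a subspace $\mathbb{W}$, which is either $\R^3$ or $\bm{b}^\perp$. The second choice forbids roll about the boresight, as the guidance law of \cite{shao} does. For $\om\in L^1(\R)$, define the \emph{slack}
\begin{multline}
S(\om):=\min\Big\{\inf_{t,i}\big[\dist(\x_{\om}(t),\bm{f}_i)-\theta_i\big],\\
\delta-\dist(\x_{\om}(\infty),\x^\ast),\ L-\|\om\|_1\Big\}.
\end{multline}
It is invariant under time scaling and, by \eqref{lip}, continuous on $L^1$. Let $E^L_\nu$ be the infimum of $\Ex_\nu$ over $\mathbb{W}$-valued slews supported in $[0,T]$ with $S>0$. We assume that such a slew exists.

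\begin{definition}
The \emph{detour index} $N$ is the least degree of a polynomial $\bm{P}:\R\to\mathbb{W}$ with $S(\bm{P}g)\ge0$. Among such polynomials of degree $N$, let $\alpha$ be the least norm of the leading coefficient. Let $\alpha^+\in[\alpha,\infty]$ be the corresponding infimum over those with $S(\bm{P}g)>0$.
\end{definition}

The functions $\bm{P}g$ are dense in $L^1(\R;\mathbb{W})$, so $N$ is finite. The polynomials of degree at most $N$ with $S\ge0$ form a compact set, because $\|\bm{P}g\|_1\le L$. The coefficient of $\tau^N$ does not vanish on this set, by minimality of $N$ and because $\x_0\notin\overline{\mathcal{G}}$. Hence $\alpha>0$.

\begin{theorem}\label{T2}
As $\nu T\to\infty$, all limit points of
\begin{equation}\label{ratio}
\frac{E^L_\nu}{4\,(2\nu T)^{N/2}\,e^{-\nu T/2}}
\end{equation}
lie in $[\alpha,\alpha^+]$. If a safety margin $\epsilon$ is imposed by replacing $(\theta_i,\delta,L)$ with $(\theta_i+\epsilon,\delta-\epsilon,L-\epsilon)$, then $\alpha^+=\alpha$ for all but countably many $\epsilon\in[0,\sup S)$. For these margins, \eqref{ratio} converges to $\alpha$.
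\end{theorem}

Here $\sup S$ is taken over $\mathbb{W}$-valued slews, and $N$, $\alpha$, $\alpha^+$ refer to the tightened data.

\textit{Proof}. Work on $[-c,c]$ with cutoff $1$, and put $\zeta=\sqrt c\,z$. The denominator of \eqref{ratio} is $2^{N+2}c^{N/2}e^{-c}$.

1) \emph{A Gaussian limit.} Suppose that $\om_c$ is supported in $[-c,c]$ and $\Ex_1(\om_c)=O(c^{N/2}e^{-c})$. Suppose also that, for $z\in[-1,1]$,
\begin{equation}\label{exp}
\hat{\om}_c(z)=e^{c(s-1)}\sum_{k=0}^N\bm{q}_k\zeta^k\Big(\frac{2}{1+s}\Big)^{k+1}+\bm{r},
\end{equation}
where the coefficients $\bm{q}_k$ converge as $c\to\infty$ and $\bm{r}$ has norm $O(c^{-1/2})$ in $L^2(d\zeta)$. We claim that
\[
\tilde{\om}_c(\tau):=\sqrt c\,\om_c(\sqrt c\,\tau)\longrightarrow\bm{P}g\quad\text{in }L^1,
\]
where $\bm{P}g$ has transform $\lim\sum_k\bm{q}_k\zeta^ke^{-\zeta^2/2}$. The coefficient of $\tau^N$ in $\bm{P}$ then has norm $\lim\|\bm{q}_N\|$.

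For $z\in[-1,1]$, we have $0\le1-z^2/2-s\le z^4/2$ and $1\le2/(1+s)\le1+z^2$. Therefore
\[
\Big|e^{c(s-1)}\Big(\frac2{1+s}\Big)^{k+1}-e^{-\zeta^2/2}\Big|\le\frac{C_k}{c}(\zeta^2+\zeta^4)e^{-\zeta^2/2}.
\]
For real $|z|\ge1$, we have $\|\hat{\om}_c\|\le\Ex_1(\om_c)/|z|$. This and the Gaussian terms are exponentially small in $L^2(d\zeta)$ on that set. By Parseval's identity, $\tilde{\om}_c$ is within $O(c^{-1/2})$ in $L^2$ of the function $\bm{P}_cg$ with transform $\sum_k\bm{q}_k\zeta^ke^{-\zeta^2/2}$. On $[-\sqrt c,\sqrt c\,]$, the $L^1$ error is thus $O(c^{-1/4})$. Outside this interval only the tail of $\bm{P}_cg$ remains. The claim follows.

2) \emph{Lower bound.} Take a sequence of competing slews with $V:=\Ex_1(\om_c)=O(c^{N/2}e^{-c})$; if there is none, \eqref{ratio} tends to infinity. Expansion \eqref{h} has the form \eqref{exp}, with
\begin{equation}\label{qa}
\bm{q}_k=2^{-k-1}c^{-k/2}e^c\,\bm{a}_{k+1}.
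\end{equation}
By Lemma~\ref{L1} and the Schwarz lemma, the terms of $\bm{h}$ beyond order $N+1$ have a sum of norm at most $(N+2)V|w|^{N+2}$. Since $|w|\le|z|$ on $[-1,1]$,
\[
\|\bm{r}\|\le(N+2)Ve^{cs}|z|^{N+1}=O(c^{-1/2})\,|\zeta|^{N+1}e^{-\zeta^2/2}.
\]
Moreover, $\|\hat{\om}_c\|\le L$. Taking $|\zeta|\le1$ in \eqref{exp} shows that $\sum_k\bm{q}_k\xi^k$ is uniformly bounded for $\xi=2\zeta/(1+s)$, and these values of $\xi$ cover $[-1,1]$. So the $\bm{q}_k$ are bounded.

Along any subsequence on which they converge, step 1 gives a polynomial $\bm{P}$ of degree at most $N$ with $S(\bm{P}g)\ge0$. Hence $\lim\|\bm{q}_N\|\ge\alpha$. Part 3) of Lemma~\ref{L1} and \eqref{qa} now give
\[
V\ge(\alpha-o(1))\,2^{N+2}c^{N/2}e^{-c}.
\]

3) \emph{Construction.} For $k\ge1$, let $\Lambda_k(z)$ consist of the terms of order at most zero in the Laurent expansion of $w^{-k}e^{-cs}$ at $z=0$. Cauchy's estimate on $|z|=\frac12$ shows that its coefficients are $O(e^{-c/2})$. Put
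\begin{equation}\label{Gk}
G_k(z):=w^ke^{cs}+w^{-k}e^{-cs}-\Lambda_k(z).
\end{equation}
Crossing a cut exchanges $(s,w)$ with $(-s,1/w)$. So $G_k$ is entire, of exponential type at most $c$, and $G_k(0)=0$. It is real on $\R$ and has the parity of $k$. On the cuts $|w|=|e^{cs}|=1$, so $|G_k|\le2+o(1)$ there. On $[-1,1]$,
\[
G_k/z=w^ke^{cs}/z+O(1);
\]
for $|z|\le\frac12$ this follows from the maximum principle.

Let $\bm{P}$ have degree $N$ and $S(\bm{P}g)>0$. Write the transform of $\bm{P}g$ as $\sum_k\bm{q}_k\zeta^ke^{-\zeta^2/2}$, where $\bm{q}_k\in i^k\mathbb{W}$. Define $\bm{a}_{k+1}$ by \eqref{qa}. By the Paley--Wiener theorem,
\[
\hat{\om}_c(z):=\sum_{k=0}^N\bm{a}_{k+1}\frac{G_{k+1}(z)}{z}
\]
is the transform of a real, $\mathbb{W}$-valued $L^2$ function supported in $[-c,c]$. Its excitation is at most
\[
(2+o(1))\sum_{k=0}^N\|\bm{a}_{k+1}\|=(\|\bm{q}_N\|+o(1))\,2^{N+2}c^{N/2}e^{-c}.
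\]
Step 1 applies, so $S(\om_c)>0$ for large $c$. To obtain a smooth slew, carry out the construction with $c-1/c$ in place of $c$ and then mollify. This changes the bound by a factor $1+o(1)$. Taking the infimum over $\bm{P}$ gives the upper limit $\alpha^+$.

4) \emph{Margins.} The margin replaces $S$ by $S-\epsilon$. Steps 1--3 do not use disjointness of the cones, so they apply to the tightened data. The function $\epsilon\mapsto N+\alpha/(1+\alpha)$ is nondecreasing, and hence continuous outside a countable set. At a continuity point $\epsilon$, the index $N$ is locally constant and $\alpha$ is continuous. A minimizer for $\epsilon'>\epsilon$ has $S>\epsilon$, so $\alpha^+(\epsilon)\le\alpha(\epsilon')$ for $\epsilon'$ near $\epsilon$. Let $\epsilon'\downarrow\epsilon$. \done

The index depends on the layout of the cones as follows.

\begin{theorem}\label{T3}
\begin{enumerate}
\item If $m\le2$, $\mathbb{W}=\R^3$ and $L\ge2\pi$, then $N=0$.
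\item Fix $\x_0\notin\overline{\mathcal{G}}$ and $L>\pi$. For every $m$ there are $m$ cones satisfying Assumption~\ref{A1} such that, for either choice of $\mathbb{W}$, a slew with $S>0$ exists and
\[
N\ge\frac1\pi\Big(\frac{\lfloor m/4\rfloor}{20}-L\Big).
\]
\end{enumerate}
\end{theorem}

\textit{Proof}. 1) Project stereographically from $\x^\ast$. Each cone becomes a disc that subtends an angle less than $\pi$ at the image of $\x_0$. Some ray from that point therefore misses both discs. Its preimage is a circular arc from $\x_0$ to $\x^\ast$. A fixed-axis rotation through less than $2\pi$ traces this arc, and it corresponds to a constant $\bm{P}$.

2) Put $r_i=20^{-i}r_0$, with $r_0$ small. Place $\bm{f}_i$ at distance $r_i$ from $\x_0$, in the tangent direction $\bm{e}_i$ of azimuth $2\pi i/3$, and let $\theta_i=0.9r_i$. The ranges of distance $[0.1r_i,1.9r_i]$ are disjoint, so the cones are disjoint. Detours around them add $O(r_0)$ to the geodesic from $\x_0$ to $\x^\ast$. A slew without roll and with $S>0$ thus exists.

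Let $\bm{P}$ have degree $N$ and $S(\bm{P}g)\ge0$. The unit tangent of its boresight path is
\[
\bm{t}=\bm{R}\,\frac{\bm{P}\times\bm{b}}{\|\bm{P}\times\bm{b}\|}.
\]
Identify $\bm{b}^\perp$ with $\mathbb{C}$. Then $\bm{P}\times\bm{b}$ is a nonzero complex polynomial, and each of its linear factors changes direction by at most $\pi$ along $\R$. The rotation $\bm{R}$ contributes at most $L$. So the total variation of $\bm{t}$, jumps included, is at most $\pi N+L$.

Parametrize the path by arc length $\sigma$, and let $i+2\le m$. We claim that $\bm{t}$ varies by at least $1/20$ on $(r_{i+4},r_i)$. Suppose not. Then on this interval $\bm{t}$ stays within $1/20+2r_{i+4}$ of a unit vector $\bm{e}\perp\x_0$. For some $j\in\{i,i+1,i+2\}$, the angle between $\bm{e}$ and $\bm{e}_j$ is at most $\pi/3$. Since $r_{i+4}\le r_j/400$, at $\sigma=r_j/2$ we have
\begin{align*}
\|\x-\x_0-\sigma\bm{e}\|&\le2r_{i+4}+\sigma\big(\tfrac1{20}+2r_{i+4}\big)\\
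&\le0.03r_j+O(r_j^2).
\end{align*}
Also $\|\sigma\bm{e}-r_j\bm{e}_j\|\le\frac{\sqrt3}{2}r_j$. It follows that $\dist(\x,\bm{f}_j)\le0.897r_j+O(r_j^2)$, which is below $\theta_j$ for small $r_0$. This contradicts $S\ge0$ and proves the claim. The intervals for $i=1,5,9,\dots$ are disjoint, so $\pi N+L\ge\lfloor m/4\rfloor/20$. \done

\subsection{The Limit of Time-Scaled Guidance}

\begin{definition}
A rate $\om\in L^1$ is \emph{$\ell$-bent with a terminal arc} if there are a unit vector $\bm{e}$ and a time $t_e$ such that $\om\times\bm{e}=\bm{0}$ after $t_e$ and
\[
\int_{t_e}^\infty\|\om\|\,dt>\ell,\qquad\|\om\times\bm{e}\|_1>\ell .
\]
\end{definition}

This property is preserved, with the same $\ell$, by every monotone time scaling. It applies to the guidance of \cite{shao} as follows. Suppose that $\mathcal{G}$ misses the influence regions of the cones. In $\mathcal{G}$, the commanded inertial rate is a positive multiple of $\x\times\x^\ast$. The reference attitude thus ends by turning about a fixed body axis $\bm{e}\perp\bm{b}$. Unless the whole boresight path lies on a great circle, $\om\times\bm{e}$ is not identically zero. So a deflected reference path that ends in $\mathcal{G}$ is $\ell$-bent with a terminal arc, for some $\ell>0$.

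By Property~\ref{P1}, there is a unique $\rho_0\in(0,1)$ with
\begin{equation}
\gamma(\rho_0)=\frac{1+\rho_0}{2}=:\gamma_0 .
\end{equation}
Numerically, $\rho_0\approx0.449$ and $\gamma_0\approx0.725$.

\begin{theorem}\label{T4}
Fix $\ell,L>0$, and impose no torque limit.
\begin{enumerate}
\item Consider the admissible slews with hard deadline $T$ and $\|\om\|_1<L$ that are $\ell$-bent with a terminal arc. If there are any, the infimum of their excitation is
\[
\exp\big(-(\gamma_0+o(1))\,\nu T/2\big),\qquad\nu T\to\infty .
\]
\item Let $\om\in L^1([0,\infty))$ be parallel to a unit vector $\bm{e}$ after time $T$, with $\|\om\times\bm{e}\|_1>\ell$. Then, for every $\nu>0$,
\[
\Ex_\nu(\om)\ge\ell\sqrt{\frac{\pi}{2\nu T}}\;e^{-\nu T/2}.
\]
\end{enumerate}
\end{theorem}

\textit{Proof}. Part 2) follows from part 2) of Lemma~\ref{L1}, applied to $\om\times\bm{e}$. For part 1), work on $[-1,1]$ with cutoff $c$.

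\emph{Lower bound.} Let $0<\rho<\rho_0$, and suppose that slews of the class satisfy $\Ex_c\le e^{-c\gamma(\rho)}$ along a sequence $c\to\infty$. By Lemma~\ref{L2}, $\int_{\rho_0}^1\|\om\|\,dt\to0$. Hence $t_e<\rho_0$ for large $c$. Then $\om\times\bm{e}$ is supported in $[-1,\rho_0]$, an interval of half-length $\gamma_0$. Lemma~\ref{L1} gives
\[
\ell<2\sqrt{c\gamma_0/\pi}\;e^{c(\gamma_0-\gamma(\rho))}\to0,
\]
a contradiction. Let $\rho\uparrow\rho_0$.

\emph{Construction.} Split a slew of the class at $t_e$ as $\ph_1+\varphi_2\bm{e}$, and fix a small $\eta>0$. Compress $\ph_1$ into the interior of the central fraction $\eta$ of $[-1,\rho_0]$. Compress $\varphi_2$ into $(\rho_0,\rho_0+\eta)$, and mollify both pieces slightly. Apply Lemma~\ref{L3} to $\ph_1$ on $[-1,\rho_0]$, and to the scalar $\varphi_2$ on $[-1,1]$.

The resulting sum is parallel to $\bm{e}$ after $\rho_0$. It is $L^1$-close to a retiming of the original slew, so it belongs to the class for large $c$. Its excitation is at most
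$e^{-c\gamma_0\gamma(\eta)}+e^{-c\gamma(\rho_0+\eta)}$. Let $\eta\downarrow0$. \done

\begin{remark}
The lower bounds of Theorem~\ref{T4} hold for every time scaling of a deflected APF path, however smooth. Part 2) covers practical deadlines, including references that never stop. The construction in part 1) perturbs the path, so $\gamma_0$ is sharp for the class but is not claimed to be attainable on a given path.

The loss persists under a torque limit. By Theorem~\ref{T1}, other admissible torque-limited slews are exponentially quieter whenever $T_h<\rho_0T$ for a hard deadline, or $T_p<(1-1/\pi)T$ for a practical one. For these it suffices that $T>2.23\,T_h$ or $T>1.47\,T_p$, respectively.
\end{remark}

\section{Illustrative Example}

Table~\ref{tab} compares the optimal hard-deadline exponent with the prefilter exponent, in units of $\nu T/2$.

\begin{table}[h]
\caption{Exponents for a hard deadline under a torque limit.\label{tab}}
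\centering
\begin{tabular}{cccc}
\toprule
$\rho=T_h/T$ & Optimal $\gamma(\rho)$ & Prefilter $1-\rho$ & Ratio\\
\midrule
0.259 & 0.891 & 0.741 & 1.20\\
0.500 & 0.672 & 0.500 & 1.34\\
0.707 & 0.424 & 0.293 & 1.45\\
0.866 & 0.203 & 0.134 & 1.52\\
\bottomrule
\end{tabular}
\end{table}

To evaluate Theorem~\ref{T2}, let $\dist(\x_0,\x^\ast)=2a=120^\circ$ and $L=4$. Place one cone of half-angle $\theta=25^\circ$ at the midpoint $\bm{f}_1$. A fixed-axis rotation from $\x_0$ to $\x^\ast$ has its axis on the perpendicular bisector, at some distance $\phi\in[0,\pi/2]$ from $\bm{f}_1$. The shorter such rotation has angle $2\arctan(\tan a/\sin\phi)$. It passes $\bm{f}_1$ at distance $\arccos(\cos a\cos\phi)-\phi$. Both quantities decrease with $\phi$, so the best choice grazes the cone:
\[
\tan\phi=\frac{\cos\theta-\cos a}{\sin\theta}.
\]
Its angle is $2.38$ rad. With roll allowed we thus have $N=0$, and by compactness $\alpha$ and $\alpha^+$ tend to this angle as $\delta\to0$. Without the cone the limit is $2.09$ rad. The cone raises the least excitation by only about $14\%$.

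Without roll, a constant $\bm{P}$ traces a great circle. The short arc is blocked, and the long arc has length $4\pi/3>L$. Hence $N\ge1$ for small $\delta$, and forbidding roll costs a factor of order at least $\sqrt{\nu T}$. Requiring a bent slew with a terminal arc costs a factor $e^{(1-\gamma_0+o(1))\nu T/2}$, where $(1-\gamma_0)/2\approx0.138$.

\section{Conclusions and Future Works}

This article has determined the asymptotically least high-frequency excitation of a prescribed-time slew among forbidden cones. Under a torque limit, the cones affect the exponent only through the minimum maneuver time. Under a rotation budget and a hard deadline, they cost a power of $\nu T$ set by the detour index. Fixing a deflected APF path and then choosing its timing loses a constant fraction of the exponent in that setting. The results concern undamped modes and nominal motions, and they do not address the closed-loop stability of a flexible plant. Open questions include an upper bound on the detour index in terms of the cone layout, and the best exponent on one given APF path.

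\section*{Appendix A}

We use the extended maximum principle \cite{ransford}: on a plane domain whose complement contains a ray, a subharmonic function that is bounded above, and has upper limit at most $K$ at every finite boundary point, is at most $K$.

1) By mollifying and passing to the limit, we may assume that $\vv$ is smooth. Then $\bm{G}(z):=z\hat{\vv}(z)$ satisfies $\|\bm{G}\|\le\|\dot{\vv}\|_1e^{c|\operatorname{Im}z|}$. Since $\operatorname{Re}s\ge|\operatorname{Im}z|$, the function $\bm{h}$ is bounded. On the cuts $\operatorname{Re}s=0$, so $\|\bm{h}\|\le V$ there. The maximum principle gives the claim.

2) By the Schwarz lemma, $\|\bm{h}\|\le V|w|$. Hence $\|\hat{\vv}\|\le Ve^c$ on $[-1,1]$, while $\|\hat{\vv}\|\le V/|z|$ on the cuts. Parseval's identity gives $\|\vv\|_2^2\le\frac2\pi V^2e^{2c}$. Finally, $\|\vv\|_1\le\sqrt{2c}\,\|\vv\|_2$.

3) Replace $\vv$ by its even part if $k$ is odd, and by its odd part if $k$ is even. This preserves $\bm{a}_k$ and the bound $V$. It also makes $\bm{G}$ real or purely imaginary on $\R$. Take the component along $\bm{a}_k$ and normalize. We may then assume that $G$ is scalar and real on $\R$, that $|G|\le1$ on the cuts, and that $a_k=\|\bm{a}_k\|/V$.

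On the circle $|w|=1$, the function $U:=w^{-k}e^{-cs}$ has modulus one. Let $\langle\cdot\rangle$ denote the mean over this circle. Then $\langle GU\rangle=a_k$. For $j\ge2$, $\langle GU^j\rangle$ is the Taylor coefficient of order $jk$ of $he^{-(j-1)cs}$. For $j\ge1$, $\langle U^j\rangle$ is the same coefficient of $e^{-jcs}$. Both coefficients tend to zero as $c\to\infty$, uniformly in $\vv$, because $\operatorname{Re}s\ge\frac35$ on $|w|=\frac12$. Negative powers are handled by conjugation.

The Fej\'er kernel $K_n(U)=\sum_{|j|<n}(1-|j|/n)U^j$ is nonnegative. Therefore
\[
\langle G\,[K_n(U)-K_n(-U)]\rangle\le\langle K_n(U)+K_n(-U)\rangle .
\]
For fixed $n$, this reads $4(1-1/n)a_k\le2+o(1)$. Since $n$ is arbitrary, the claim follows. \done

\section*{Appendix B}

Let $Q(z)$ be the principal square root of $(z^2-\rho^2)/(z^2-1)$ in the upper half-plane. Define
\[
H(z):=\operatorname{Im}\int_0^zQ(z')\,dz'
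\]
there. Extend $H$ to $\R$ by continuity and below it by $H(\bar z)=H(z)$. Then also $H(-\bar z)=H(z)$.

The boundary values of $Q$ are real on $[0,\rho]$ and $(1,\infty)$, and equal $-i|Q|$ on $(\rho,1)$. Thus $H=0$ on $[-\rho,\rho]$, and $H=-\gamma(\rho)$ on the cuts. The normal derivative $\operatorname{Re}Q$ vanishes on the two gaps between them. So $H$ is harmonic on $\mathbb{D}\setminus[-\rho,\rho]$. Since $Q=1+O(z^{-2})$ at infinity, $H-|\operatorname{Im}z|$ is bounded.

Put $\bm{G}(z)=z\hat{\vv}(cz)$. By Lemma~\ref{L1}, $\|\bm{G}\|\le Me^{c\operatorname{Re}s}$, and $\operatorname{Re}s-|\operatorname{Im}z|$ is bounded. So $\ln\|\bm{G}\|-cH$ is subharmonic and bounded above on $\mathbb{D}\setminus[-\rho,\rho]$. By hypothesis, it is at most $\ln M$ on the boundary. Hence $\|\bm{G}\|\le Me^{cH}$ everywhere.

In the open first quadrant, $Q^2=1+(1-\rho^2)/(z^2-1)$ has negative imaginary part. So $\partial_\xi H(\xi+iy)=\operatorname{Im}Q<0$ there, and
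\[
H(\xi\pm iy)\le H(iy)=\int_0^y\sqrt{\frac{t^2+\rho^2}{t^2+1}}\,dt\le\rho y+\frac{y^2}2 .
\]
Parseval's identity now gives
\begin{align*}
\int\|\vv\|^2e^{\pm2cyt}dt&=\frac c{2\pi}\int\frac{\|\bm{G}(\xi\pm iy)\|^2}{\xi^2+y^2}\,d\xi\\
&\le\frac{cM^2}{2y}\,e^{2c\rho y+cy^2}.
\end{align*}
Restrict the left side to $\pm t>\rho+y$, and add the two estimates. \done

\section*{Appendix C}

It suffices to treat a scalar $\varphi$. We use the following facts about the prolate functions $\psi_n$, $n\ge0$ \cite{slepian}. They are entire, real on $\R$, and even or odd. Suitably normalized, they form an orthonormal basis of $L^2[-1,1]$. For all real $t$ and $\xi$, they satisfy
\begin{gather}
\mathcal{L}\psi_n:=-\big((1-t^2)\psi_n'\big)'+c^2t^2\psi_n=\chi_n\psi_n,\label{ode}\\
\int_{-1}^1\psi_n(t)e^{-ic\xi t}dt=\mu_n\psi_n(\xi).\label{self}
\end{gather}
Comparison with the Legendre operator gives $\chi_n\ge n(n+1)$, and the Cauchy--Schwarz inequality gives $|\mu_n|\le2$. In steps 1 and 2, $\psi=\psi_n$ has eigenvalue $\chi\le\rho^2c^2$.

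1) \emph{The tail is bounded by the endpoint value.} For $t>1$, \eqref{ode} reads $(A\psi')'+B\psi=0$, where $A=t^2-1$ and $B=c^2t^2-\chi$. The product $AB$ is positive and increasing. Sonin's function $\psi^2+A\psi'^2/B$ has derivative $-(AB)'\psi'^2/B^2\le0$. Hence $|\psi(t)|\le|\psi(1)|$ for $|t|\ge1$.

2) \emph{The endpoint value is small.} We may assume that $\psi(1)>0$. The identity
\[
(1-t^2)\psi'(t)=-\int_t^1(c^2\tau^2-\chi)\psi(\tau)\,d\tau
\]
shows that $\psi\ge\psi(1)$ on $[\rho,1]$. Fix $t_1\in(\rho,1)$. Let $\Phi$ be continuous, zero for $t\le\rho$ and constant for $t\ge t_1$, with $\Phi'=c\sqrt{(t^2-\rho^2)/(1-t^2)}$ in between. Put $Y=e^\Phi\psi$. Multiplying \eqref{ode} by $e^{2\Phi}\psi$ and integrating by parts gives
\[
\int_{-1}^1(1-t^2)Y'^2=\int_{-1}^1\big[(1-t^2)\Phi'^2+\chi-c^2t^2\big]Y^2 .
\]
The bracket is nonpositive for $t>\rho$. For $t\le\rho$ it is at most $c^2$, and $Y=\psi$. So the right side is at most $c^2$.

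At some point of $[-\rho,\rho]$ we have $|Y|\le(2\rho)^{-1/2}$. By the Cauchy--Schwarz inequality, $|Y(t_1)|\le C(\rho,t_1)\,c$ for $c\ge1$. Thus $\psi(1)\le C(\rho,t_1)\,c\,e^{-\Phi(t_1)}$. Since $t_1$ can be taken arbitrarily close to $1$,
\[
|\psi_n(1)|\le e^{-c\gamma(\rho)+o(c)}\quad\text{uniformly for }\chi_n\le\rho^2c^2 .
\]

3) \emph{Projection.} Let $\Pi\varphi$ be the orthogonal projection of $\varphi$ onto these $\psi_n$ in $L^2[-1,1]$, extended by zero. There are at most $c+1$ of them. By \eqref{self} and steps 1 and 2,
\[
\sup_{|\lambda|\ge c}|\widehat{\Pi\varphi}(\lambda)|\le e^{-c\gamma(\rho)+o(c)} .
\]
For each fixed $k$, as $c\to\infty$,
\[
\|\varphi-\Pi\varphi\|_2\le(\rho c)^{-2k}\|\mathcal{L}^k\varphi\|_2\longrightarrow\|(t/\rho)^{2k}\varphi\|_2 .
\]
The last quantity tends to zero as $k\to\infty$. Hence $\Pi\varphi\to\varphi$ in $L^2$.

4) \emph{Smoothing.} Choose $\rho'<\rho$ and then $a<1$ such that $\varphi$ is supported in $(-a\rho',a\rho')$ and $a\gamma(\rho')>\gamma(\rho)$. Apply step 3 on $[-a,a]$, with $\rho'$ in place of $\rho$. This gives approximations with $L^2$ error $\epsilon_c\to0$, whose transforms are at most $e^{-ca\gamma(\rho')+o(c)}$ for $|\lambda|\ge c$.

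Convolve them with a fixed mollifier scaled to width $\eta_c=\max\{\sqrt{\epsilon_c},1/c\}$. For large $c$, the support lies in $[-1,1]$. The $C^1$ error is $O(\eta_c^{-3/2}\epsilon_c)+o(1)\to0$. The transform of the mollifier is $O(c/|\lambda|)$. So the excitation is at most $e^{-ca\gamma(\rho')+o(c)}$, which is below $e^{-c\gamma(\rho)}$ for large $c$. \done

\end{document}
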